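# Recombination does not speed up isotropic search on the sphere function

Claude

*Autonomous unpublished manuscript*

## Abstract

The (1+1) evolution strategy needs $\Theta(n\log(1/\alpha))$ evaluations of the sphere function in $\mathbb R^n$ to reduce the approximation error to an $\alpha$-fraction, and no adaptation of its isotropic mutations improves this order. The known lower bounds require either that each search point is a mutant of one earlier point, or that function values are used only in comparisons. Here both restrictions are dropped. A strategy sees exact values, keeps all individuals, and may recombine all of them with arbitrary real weights before it mutates.

It turns out that $\Omega(n\log(1/\alpha))$ evaluations are still necessary for all $\alpha$ between $\exp(-n/\ln^3n)$ and $1/2$. This range is best possible up to the factor $\ln^3 n$ in the exponent: with Gaussian mutations, $n^2/2\pm O(n)$ evaluations are necessary and sufficient to hit the optimum exactly. For every fixed $k\ge2$, we also obtain the order of the $k$-ary unbiased black-box complexity of the sphere function, both in this range and for exact optimization.

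*Keywords:* Runtime analysis; Evolution strategies; Recombination; Black-box complexity

## 1. Introduction

An evolution strategy (ES) explores $\mathbb R^n$ by random mutations. In the basic case these are isotropic: the direction is uniformly distributed and independent of the length. Jägersküpper [9] proved that the (1+1) ES with the 1/5-rule reduces the distance from the optimum of the sphere function to an $\alpha$-fraction in $O(n\log(1/\alpha))$ steps, and that no other control of the lengths is asymptotically faster. At the end of that paper he points to strategies that mutate an individual obtained by recombination. We ask how much such strategies can gain.

There is reason to expect a large gain. In the hypercube, a second parent lowers the unbiased black-box complexity of OneMax from $\Theta(n\log n)$ [12] to $O(n)$ [7]. In $\mathbb R^n$, the optimum is already an affine combination of the individuals after $n$ mutations. Only the weights are missing, and each evaluation returns a real number that may help to compute them.

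The existing lower bounds do not decide the question. Those in [1,9,10,11] bound the spatial gain of a mutation and add up the gains along a line of ancestors. With recombination this fails, since a single step can land on the optimum. The counting argument of Teytaud and Gelly [15] permits any operators, but it charges for the number of possible outcomes of a step, and so it says nothing about real values.

Lower bounds for exact values in convex optimization, such as [16], use a class of hard functions. They cannot apply to the sphere function, whose optimum is determined by its values at $y,y+e_1,\dots,y+e_n$. Here the only obstacle is that the directions are random. Closest in spirit is the bound of Braverman et al. [5] for matrix–vector queries to a Wishart matrix. A matrix–vector query is much stronger than a function value, however, and that approach gives no bound beyond order $n$.

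### 1.1. The algorithms

**Definition 1.** A *recombining strategy* is given a point $y_0\in\mathbb R^n$ and its $f$-value. In step $t\ge1$ it chooses real weights $w_0,\dots,w_{t-1}$ with sum 1 and a length $\ell\ge0$. These may depend, in any measurable way, on all previous $f$-values and on its own random choices. Then

$$y_t=\sum_{i<t}w_iy_i+\ell\,\widehat m_t$$

is evaluated, where $\widehat m_t$ is a fresh uniformly distributed unit vector. The strategy is *Gaussian* if it uses a standard Gaussian vector in place of $\widehat m_t$.

This covers populations of any size, any selection rule, weighted recombination, mirrored mutations, momentum terms, line searches, and finite-difference methods with random directions such as [13]. The strategy does not see coordinates.

We also consider the Euclidean version of the model of Lehre and Witt [12]. In each step, a *$k$-ary unbiased strategy* uses the $f$-values to choose at most $k$ parents and a random operator. The distribution of the offspring must be equivariant under all isometries of $\mathbb R^n$. Such an operator may use the distances between the parents, and it may mutate orthogonally to their affine hull.

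### 1.2. The function scenario and the results

Let $f(y)=g(|y-x^*|)$, where the strategy may know $g$ and the initial error $d=|y_0-x^*|>0$. The case $g(r)=r^2$ is SPHERE. A strategy *reaches* $\alpha$ when it evaluates a point within distance $\alpha d$ of $x^*$.

Our main result is that all these strategies (with $k$ fixed) need

$$\Omega\big(\min\{\,n\ln(1/\alpha),\ n^2/\ln^3n\,\}\big)$$

steps to reach $\alpha\le1/2$. Reaching $\alpha=0$ on SPHERE takes $\Theta(n^2)$ steps.

Section 2 restates the problem as a game on a random Gram matrix and treats exact optimization. Section 3 provides the tools for measuring what the player of this game knows. The lower bound follows in Section 4, the upper bound in Section 5, and Section 6 concludes.

## 2. A closer look at quadratic probes in general

For matrices, $\langle A,B\rangle=\operatorname{tr}A^\top B$, $\|\cdot\|$ is the Frobenius norm, and $\preceq$ is the semidefinite order. For linear maps between matrix spaces, $\|\cdot\|$ is the Hilbert–Schmidt norm. The letter $C$ denotes absolute constants, and $n$ is sufficiently large.

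**Definition 2.** Let $n\le N\le n^2$. Let $V\in\mathbb R^{n\times N}$ have independent standard normal entries, let $\gamma$ be its density, and put $W=V^\top V/n$. In the *probe game* a player adaptively chooses symmetric $N\times N$ matrices $A_1,\dots,A_T$ and receives the answers $a_t=\sqrt n\,\langle A_t,W\rangle$. We write $S_t=\operatorname{span}(A_1,\dots,A_t)$.

We always take $A_1=I$. By fixing its random choices, we assume that the player is deterministic. We also assume that the probes are linearly independent, since a dependent probe has a known answer and can be replaced by any independent one.

**Lemma 3.** *For $t<N$, the first $t$ steps of a recombining strategy can be simulated with $2t+2$ probes. For a Gaussian strategy $t+2$ probes suffice, and for a $k$-ary unbiased one $(k^2+1)t+2$. If the strategy reaches $\alpha$, then the span of the probes contains $e_1e_1^\top$ and some $cc^\top\ne0$ with $|Vc|/|c|\le\alpha|Ve_1|$.*

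**Proof.** Let $v_j=Ve_j$. By rotational symmetry we may take $y_0-x^*=d\,v_1/|v_1|$, and the probe $e_1e_1^\top$ gives $|v_1|$. Step $j$ uses $v_{j+1}$ as its mutation vector. Normalizing this vector costs one probe. Each individual then has the form $x^*+Vc$, where $c$ is known and $c_1=d/|v_1|$. Its $f$-value is obtained from the probe $cc^\top$. The last claim follows from $|c|\ge c_1$.

The offspring distribution of an unbiased operator is invariant under all isometries that fix the parents. Hence the offspring is an affine combination of the parents plus a vector that is isotropic in the orthogonal complement of their hull. The joint law of the weights and the length depends only on the parents' mutual distances. So it suffices to probe the Gram matrix of $v_{j+1}$ and the $k-1$ differences of the parents. □

For fixed probes, the map $q(V)=(\langle A_i,V^\top V\rangle/\sqrt n)_{i\le t}$ is proper. A value $a$ is *regular* if $VA_1,\dots,VA_t$ are linearly independent at every $V\in q^{-1}(a)$. In that case let $\lambda_a$ be the surface measure on the fiber $q^{-1}(a)$ divided by the Jacobian of $q$.

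By the coarea formula, $a\mapsto\int h\,d\lambda_a$ is a density of the image of $h(V)\,dV$ on the open set of regular values. It is lower semicontinuous if $h\ge0$ is. For such $h$, an upper bound on the density that holds almost everywhere therefore holds at every regular value.

The next lemma shows that adaptivity does not lead to singular fibers. It combines the rank bound of Barvinok [3] and Pataki [14], in the form for critical points due to Boumal et al. [4], with a connectivity argument as in Atiyah [2].

**Lemma 4.** *Let $1\le t\le n(n-1)/2$, and let $F_t$ be the fiber defined by the first $t$ probes and their answers $a$.*

1. *Almost surely $a$ is regular and $F_t$ is connected. The joint law of $(a,V)$ is $\gamma(V)\,\lambda_a(dV)\,da$, where $\lambda_a$ refers to the probes chosen along $a$.*
2. *If $t\le n^2/8$, then for every such fiber and every subspace $U\subset\mathbb R^N$ with $\dim U\le n/2$, $\lambda_a$-almost every $V$ is injective on $U$.*

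**Proof.** The fiber $F_1$ is a sphere. Assume (1) for some $t<n(n-1)/2$. For a symmetric matrix $K$, consider $q_K(V)=\langle K,V^\top V\rangle$ on the compact manifold $F_t$.

A point $V$ is critical if and only if $V(K-A)=0$ for some $A\in S_t$. The Hessian there is $Z\mapsto2\langle K-A,Z^\top Z\rangle$. If $z^\top V=0$, then $Z=zx^\top$ is a tangent vector for every $x\in\mathbb R^N$, and the Hessian takes the value

$$2|z|^2\,x^\top(K-A)x.\tag{1}$$

The symmetric matrices with a kernel of dimension at least $r$ have codimension $r(r+1)/2$. Thus, for almost every $K$, the rank $r$ of every critical point satisfies $r(r+1)/2\le t$, and so $r\le n-2$. In particular, $F_t$ contains a point $V_0$ of such a rank.

Fix such a generic $K$. If $K-A\succeq0$, the critical point is a global minimum. Otherwise (1) shows that the Hessian is negative definite on a plane. Likewise, the Hessian is positive definite on a plane at every critical point that is not a global maximum.

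Now put $p=q_{A_{t+1}}$. If $p$ were constant on $F_t$, then (1) at $V_0$ would give $A_{t+1}\in S_t$. So $p$ is a nonconstant analytic function on a connected manifold, and its critical set is null. The coarea formula and Sard's theorem give the claims on the law and on regularity for $t+1$.

To see that a regular level set of $p$ is connected, approximate $p$ by a generic $q_K$, and then $q_K$ in $C^2$ by a Morse function. This preserves the level set up to diffeomorphism. By compactness, the critical points above the level now have index at least 2, and those below it have coindex at least 2. So, up to homotopy, $F_t$ arises from the level set by attaching cells of dimension at least 2. This does not change the number of components.

For (2), $V_0$ has rank at most $n/2$. Choose a tangent vector $Z=\sum_jz_jx_j^\top$, with orthonormal $z_j$ satisfying $z_j^\top V_0=0$, that is injective on $U$. Take a curve $V_0+sZ+O(s^2)$ in $F_t$. Projecting onto the $z_j$ shows that its points are injective on $U$ for small $s>0$. Analyticity completes the proof. □

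At a regular value, $0\ne cc^\top\in S_t$ implies $Vc\ne0$. With Lemma 3 we obtain the following.

**Corollary 5.** *The probability of reaching $\alpha=0$ is zero within $n(n-1)/2-2$ steps of a Gaussian strategy. The same holds within $n(n-1)/4-1$ steps of any recombining strategy, and within $(n(n-1)/2-2)/(k^2+1)$ steps of a $k$-ary unbiased one.*

## 3. Measuring what the player knows

We describe the player's knowledge by the conditional mean $\Gamma$ of $W$, which initially equals $I$. Changes of $\Gamma$ are measured by

$$\psi(\Gamma'|\Gamma)=\operatorname{tr}(\Gamma^{-1}\Gamma')-N-\ln\det(\Gamma^{-1}\Gamma')=\sum_j(\mu_j-1-\ln\mu_j)\ge0,$$

where the $\mu_j$ are the eigenvalues of $\Gamma^{-1}\Gamma'$.

The aim is to show that $\psi(\Gamma|I)=O(T/n)$ after $T$ probes. We compare the likelihood of the answers with the likelihood that a step-by-step prediction assigns to them. Both are governed by the volume spanned by the probes. For positive definite $\Sigma$ put

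$$\|A\|_\Sigma^2=\operatorname{tr}(A\Sigma A\Sigma),\qquad \varphi_t(\Sigma)=\ln\det\big[\operatorname{tr}(A_i\Sigma A_j\Sigma)\big]_{i,j\le t}.$$

These quantities, like $\psi$, are invariant under a change of basis $V\mapsto VJ$, $\Sigma\mapsto J^\top\Sigma J$, $A\mapsto J^{-1}AJ^{-\top}$. Both increase with $\Sigma$, and $\varphi_t(s\Sigma)=\varphi_t(\Sigma)+2t\ln s$.

**Lemma 6.** *If $\rho\ge2\sqrt t$, then $\varphi_t+\rho\ln\det$ is concave.*

**Proof.** By invariance it suffices to differentiate along $I+s\Delta$ at $s=0$, with orthonormal $A_i$. The Gram matrix is $I+sG_1+s^2G_2$, where $\operatorname{tr}G_2=\sum_i\langle A_i,\Delta A_i\Delta\rangle$. The map $A\mapsto\Delta A\Delta$ has norm at most $\|\Delta\|^2$, so $\operatorname{tr}G_2\le\sqrt t\,\|\Delta\|^2$. The second derivative is $2\operatorname{tr}G_2-\operatorname{tr}G_1^2-\rho\|\Delta\|^2\le0$. □

An estimate in the opposite direction fails when many probes involve the same direction of $\mathbb R^N$. We will collect such directions in a subspace $U$ and disclose $W$ on $U$ to high precision. From now on let

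$$\rho=\varepsilon n,\qquad\eta=n^{-20},\qquad\kappa=\eta^4.$$

Here $\varepsilon\le1/1600$ is a positive constant to be fixed later. The constants $C$ do not depend on it.

**Definition 7.** Let $\Gamma$ be positive definite, and let $U\subset\mathbb R^N$ have dimension $b$. In *adapted coordinates*, $\Gamma=I$ and $U$ is spanned by the first $b$ basis vectors. Subscripts $11,12,21,22$ denote the corresponding blocks. Let $\Gamma^\kappa=\operatorname{diag}(\kappa I_b,I_{N-b})$. The *load* of $(S_t,\Gamma,U)$ is

$$R=\sum_i\big((B_i)_{22}\big)^2,$$

where $B_1,\dots,B_t$ is a $\|\cdot\|_{\Gamma^\kappa}$-orthonormal basis of $S_t$.

The load does not depend on the choice of the $B_i$. Its trace is at most $t$, and one more probe increases it by at most $I$. In arbitrary coordinates,

$$c^\top\Gamma^\kappa c=\kappa\,c^\top\Gamma c+(1-\kappa)\min_{u\in U}(c+u)^\top\Gamma(c+u).$$

So for fixed $U$, the map $\Gamma\mapsto\Gamma^\kappa$ is concave, increasing and homogeneous. Moreover, $\kappa\Gamma\preceq\Gamma^\kappa\preceq\Gamma$ and $\det\Gamma^\kappa=\kappa^b\det\Gamma$.

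The next two lemmas are proved in the appendices. Both are stated in adapted coordinates, and both assume

$$R\preceq2\rho I,\qquad b\le\rho,\qquad2\sqrt t\le\rho.\tag{2}$$

**Lemma 8.** *Let $G=2\sum_iB_i^2$ for a $\|\cdot\|$-orthonormal basis of $S_t$. Let $\Gamma'$ be positive definite with $(1-\eta)I\preceq\Gamma'_{11}\preceq(1+\eta)I$. Put $\Delta=\Gamma'-I$ and $\psi=\psi(\Gamma'|\Gamma)$. Then*

1. $\langle G,\Delta\rangle\le8t+20\rho\min\{\operatorname{tr}\Gamma',\,2\psi\}$;
2. *if $\operatorname{tr}\Gamma'\le n^{14}$, then $\varphi_t(\Gamma)-\varphi_t(\Gamma')\le-\langle G,\Delta\rangle+C\rho\psi+1$.*

Let $m=\lfloor n/3\rfloor$. Call a matrix $X=[X_1,X_2]\in\mathbb R^{m\times N}$ *good* if $\|X\|<1/\eta$ and all singular values of its first $b$ columns $X_1$ exceed $\sqrt n/10$. Let $\mathcal G$ be the open set of all $V$ whose first two blocks of $m$ rows are both good.

**Lemma 9.** *Let $\tilde\gamma$ be a Gaussian density under which the rows of $V$ are independent and the first $2m$ rows have law $\mathcal N(0,\Gamma)$. For fixed probes and every regular value $a$,*

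$$\int_{\mathcal G}\tilde\gamma\,d\lambda_a\le C^t\,\kappa^{-b^2/2}\,e^{-\varphi_t(\Gamma)/2}.$$

## 4. Analyzing the runtime: Lower bound

Let $n\le T\le n^2/\ln^3n$ and $B=\lfloor\sqrt{T/\ln n}\rfloor$. Then $B\le\rho$ and $2\sqrt T\le\rho$.

For the analysis we add a referee, who knows $W$ and makes discrete announcements. The player ignores them. A *move* is an answer or an announcement, and the *transcript* lists the moves made so far. Let $\Gamma$ be the conditional mean of $W$ given the transcript. It is a martingale, and it is positive definite by Lemma 4(2).

The referee maintains a subspace $U$, initially $\{0\}$. The transcript determines a basis $u_1,\dots,u_b$ of $U$ with

$$|u_i^\top Wu_j-\delta_{ij}|\le\eta/(4n).\tag{3}$$

Round $t$ begins with the answer to $A_t$. Then the following is repeated as long as $b<B$ and the load has an eigenvalue greater than $\rho$.

1. Let $u$ be a corresponding unit eigenvector in adapted coordinates.
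2. The referee announces the least $k\ge1$, together with integers $|k_0|,\dots,|k_b|\le4^k$, for which $u_{b+1}=2^{-k}(k_0u+\sum_{j\ge1}k_ju_j)$ preserves (3).
3. The subspace $U$ becomes $U+\mathbb Ru$, and $\Gamma$ is updated.

Ties are broken by a fixed measurable rule. The process stops after round $T$, or as soon as $b=B$.

We check that step 2 is possible. Let $\omega=u^\top Wu$ and $\omega'=\min_{x\in U}(u+x)^\top W(u+x)$. Lemma 4(2) gives $\omega'>0$ almost surely. By (3), the minimizer $x$ has coefficients at most $2\sqrt\omega$ in the basis $u_j$. Rounding the coefficients of $(u+x)/\sqrt{\omega'}$ shows that

$$k\le C\big(\ln n+\ln(1+\omega)+\ln(1+1/\omega')\big).$$

After the announcement, $W$ and the new mean $\Gamma'$ agree on $U+\mathbb Ru$ up to a factor 2. Hence $\Gamma^{-1}\Gamma'$ has an eigenvalue at least $\omega/2$ and an eigenvalue at most $2\omega'$. Therefore

$$k\le C\big(\ln n+\psi(\Gamma'|\Gamma)\big).\tag{4}$$

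Let $\tau$ be the last round. Let $\Gamma_t$ be the mean at the start of round $t$, and let $\Gamma_*=\Gamma_{\tau+1}$ be the final mean. Put

$$\Psi=\psi(\Gamma_*|I),\qquad\psi_t=\psi(\Gamma_{t+1}|\Gamma_t),\qquad \ell_t=\varphi_t(\Gamma_t)-\varphi_t(\Gamma_{t+1}).$$

Let $\Psi'$ be the sum of $\psi(\Gamma'|\Gamma)$ over all moves $\Gamma\to\Gamma'$. Let $s_t$ be the $\|\cdot\|_{\Gamma_t}$-distance of $A_t$ from $S_{t-1}$. Since $2\ln s_t=\varphi_t(\Gamma_t)-\varphi_{t-1}(\Gamma_t)$,

$$2\sum_{t\le\tau}\ln s_t=\varphi_\tau(\Gamma_\tau)+\sum_{t<\tau}\ell_t=\varphi_\tau(\Gamma_*)+\sum_{t\le\tau}\ell_t.\tag{5}$$

Every round starts with load at most $\rho I$. So (2) holds for $S_t$, $\Gamma_t$ and the subspace $U$ at the start of round $t$. By (3), Lemma 8 applies with $\Gamma'=\Gamma_{t+1}$. We write $G_t$ and $\Delta_t$ for its matrices.

Let $\mathcal A$ be the event that $\operatorname{tr}(\Gamma_t^{-1}\Gamma_{t+1})\le n^{14}$ in all rounds. Each of these traces has conditional mean $N$, so $\mathsf P\{\mathcal A^c\}\le n^{-10}$.

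We write $X\sqsubseteq Y$ if $X\le Y+Z$ holds on $\mathcal A$ for some integrable $Z$ with $\mathsf E[1_{\mathcal A}Z]\le o(1)$. In particular, a sum $Z$ of at most $n^2$ martingale differences, each at least $-n^4$, satisfies $Z\sqsubseteq0$. Indeed, $\mathsf E[1_{\mathcal A}Z]=-\mathsf E[1_{\mathcal A^c}Z]\le n^{-4}$.

**Lemma 10.** *Each of $-n\ln\det\Gamma_*$, $\ n\Psi'$ and $n\sum_{t\le\tau}\psi_t$ is $\sqsubseteq n\Psi$. Both $\sum_{t\le\tau}\ell_t$ and $\sum_{t<\tau}\ell_t$ are $\sqsubseteq CT+C\rho\Psi$.*

**Proof.** As $A_1=I$, we have $-\ln\det\Gamma_*=\Psi+N-\operatorname{tr}W$. The variable $n(N-\operatorname{tr}W)$ has mean zero and variance at most $2n^3$. The Cauchy–Schwarz inequality on $\mathcal A^c$ gives the first claim.

In $\Psi'$ and in $\sum\psi_t$, the determinant terms telescope to $-\ln\det\Gamma_*$. The trace terms are martingale differences that are at least $-N$. This gives the next two claims.

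On $\mathcal A$, Lemma 8(2) implies

$$\ell_t\le\big(20\rho\operatorname{tr}\Delta_t-\langle G_t,\Delta_t\rangle\big)-20\rho\ln\det(I+\Delta_t)+C\rho\psi_t+1.$$

The bracket is a martingale difference, because $G_t$ is determined at the start of round $t$. It is at least $-8T-20\rho N$ by Lemma 8(1). Summation proves the claim for $t\le\tau$.

The right-hand side equals $-\langle G_t,\Delta_t\rangle+(20+C)\rho\psi_t+1$. Taking $C\ge20$, it is at least $-8T$, again by Lemma 8(1). So omitting the last round costs at most $8T$. □

**Lemma 11.** *If $\varepsilon$ is small enough, then $\mathsf E[1_{\mathcal A}\Psi]=O(T/n)$.*

**Proof.** *The prediction.* Put $z_t=(a_t-\sqrt n\langle A_t,\Gamma_t\rangle)/s_t$. Give the $t$th answer the Cauchy density $1/(\pi s_t(1+z_t^2))$, and give an announcement the weight $2^{-k}(2\cdot4^k+1)^{-(b+1)}$. Let $w$ be the product over all moves. Summed and integrated over all complete transcripts, $w$ has total mass at most 1.

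Consider the move $\Gamma_t\to\Gamma'$ that answers $A_t$. The matrix $\Gamma'-\Gamma_t$ is orthogonal to $S_{t-1}$, and $a_t=\sqrt n\langle A_t,\Gamma'\rangle$. In adapted coordinates, and with $\psi=\psi(\Gamma'|\Gamma_t)$, this gives

$$z_t^2\le n\|\Gamma'-I\|^2\le Cn(\psi+\psi^2).$$

Hence $\ln(1+z_t^2)\le C+2\ln(1+n\psi)\le C+2\ln(1/\varepsilon)+2\rho\psi$. By (4), all announcements together contribute at most $CB^2\ln n+CB\Psi'$ to $-\ln w$. Using (5), we obtain

$$-\ln w\le\tfrac12\varphi_\tau(\Gamma_\tau)+\tfrac12\sum_{t<\tau}\ell_t+CT\ln(1/\varepsilon)+C\rho\Psi'.\tag{6}$$

*The true likelihood.* For a complete transcript, define $\mathcal G$ by the pair $(\Gamma_\tau,U)$ at the start of round $\tau$. Let $\tilde\gamma$ give the law $\mathcal N(0,\Gamma_\tau)$ to the first $2m$ rows and the law $\mathcal N(0,\Gamma_*)$ to the others. Since $\kappa^{-B^2/2}\le C^T$, Lemmas 4(1) and 9 yield

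$$\mathsf E\Big[\,w\,e^{\varphi_\tau(\Gamma_\tau)/2}\,1_{\mathcal G}(V)\,\frac{\tilde\gamma(V)}{\gamma(V)}\Big]\le C^T.\tag{7}$$

To see this, integrate over the fiber for each transcript, dropping the condition that $V$ agrees with the announcements. What remains is at most $C^T$ times the total mass of $w$.

Now condition on a transcript in $\mathcal A$. The transcript is a function of $W$, so the law of $V$ is still invariant under orthogonal maps of $\mathbb R^n$. In particular, every row has second moment $\Gamma_*$. Thus $\ln(\tilde\gamma/\gamma)$ has conditional mean $n\Psi/2-m\psi_\tau$. Since $\operatorname{tr}W$ is known, this logarithm is a constant minus a nonnegative quadratic form $Q$, and $Q$ has conditional mean at most $n^{15}$.

Next, $\mathcal G$ fails with conditional probability at most $2n^{-25}$. For the norm condition this follows from Markov's inequality. For the singular values, note that the first $b$ columns of $V$ in adapted coordinates equal $O\,(nW_{11})^{1/2}$. Here $O$ is a uniform $n\times b$ isometry, and $W_{11}\succeq I/2$ by (3). Write $O=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian.

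The singular values of a $p\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ [6]. So, with probability $1-e^{-\Omega(n)}$, both blocks of $O$ have all singular values at least $1/5$. This suffices.

Conditioning on $\mathcal G$ therefore raises the mean of $Q$ by at most 1. By Jensen's inequality, the conditional mean of $1_{\mathcal G}\tilde\gamma/\gamma$ is at least $\exp(n\Psi/2-m\psi_\tau-2)$. Hence (7) gives $\mathsf E[1_{\mathcal A}e^\zeta]\le1$ for

$$\zeta=\ln w+\tfrac12\varphi_\tau(\Gamma_\tau)+\tfrac n2\Psi-m\psi_\tau-CT.$$

In particular, $\mathsf E[1_{\mathcal A}\max(\zeta,0)]\le1$.

*The comparison.* By Lemma 10, $m\psi_\tau\sqsubseteq n\Psi/3$. Together with (6) and the rest of Lemma 10, this shows that

$$\tfrac n6\Psi\ \sqsubseteq\ \max(\zeta,0)+CT\ln(1/\varepsilon)+C\varepsilon n\Psi.$$

Fix $\varepsilon$ so that $C\varepsilon\le1/12$. Move the last term to the left and take expectations on $\mathcal A$. □

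It remains to show that the referee rarely ends the game. Let $b_*$ be the final dimension of $U$.

**Lemma 12.** $\mathsf E[1_{\mathcal A}b_*]=O(T\ln n/n)$.

**Proof.** We follow $\Theta=\varphi_t(\Gamma^\kappa)+\rho\ln\det\Gamma$, which starts at 0. Each move first enlarges $S_t$ or $U$ with $\Gamma$ fixed, and then updates $\Gamma$.

- Adding $A_t$ increases $\Theta$ by at most $2\ln s_t$, since $\Gamma^\kappa\preceq\Gamma$.
- Adding $u$ to $U$ lowers $\|A\|_{\Gamma^\kappa}^2$ by at least $(1-\kappa)|A_{22}u|^2$ for every $A$. As $\ln\det(I-M)\le-\operatorname{tr}M$, it lowers $\Theta$ by at least $(1-\kappa)u^\top Ru\ge\rho/2$.
- For fixed $S_t$ and $U$, we have $\Theta=\varphi_t(\Gamma^\kappa)+\rho\ln\det\Gamma^\kappa-\rho b\ln\kappa$. By Lemma 6, this is a concave increasing function of $\Gamma$. Its gradient $G'\succeq0$ satisfies $\langle G',\Gamma\rangle=2t+\rho N$ by homogeneity. So an update increases $\Theta$ by at most $\langle G',\Gamma'-\Gamma\rangle$. This is a martingale difference that is at least $-2T-\rho N$.

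The final value of $\Theta$ is at least $\varphi_\tau(\Gamma_*)+2T\ln\kappa+\rho\ln\det\Gamma_*$. By (5) and Lemma 10,

$$\tfrac\rho2b_*\ \sqsubseteq\ \sum_{t\le\tau}\ell_t+2T\ln(1/\kappa)-\rho\ln\det\Gamma_*\ \sqsubseteq\ CT\ln n+C\rho\Psi.$$

Lemma 11 completes the proof. □

**Theorem 13.** *Let $n\le T\le n^2/\ln^3n$ and $L\ge2$. In the probe game, consider the event that there are unit vectors $c,c'$ with $cc^\top,c'c'^\top\in S_T$ and $|Vc|\le e^{-L}|Vc'|$. Its probability is*

$$O\Big(\frac T{nL}+\frac{\sqrt{T\ln^3n}}n\Big).$$

**Proof.** By Lemma 12 and Markov's inequality, the second term bounds the probability that $\mathcal A$ fails or $b_*=B$. Otherwise all $T$ probes have been answered, so $c^\top\Gamma_*c=|Vc|^2/n$, and likewise for $c'$. The extreme eigenvalues of $\Gamma_*$ then satisfy $\mu_{\min}\le e^{-2L}\mu_{\max}$. Consequently,

$$\Psi\ge-2-\ln\mu_{\min}+\mu_{\max}-\ln\mu_{\max}\ge2L-2+\mu_{\max}-2\ln\mu_{\max}\ge L.$$

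Now apply Lemma 11 and Markov's inequality. □

This yields the main result.

**Theorem 14.** *For every $\delta>0$ and $k\ge1$ there is a $c>0$ such that the following holds for all sufficiently large $n$ and all $\alpha\in(0,1/2]$. Let a recombining strategy (Gaussian or not) or a $k$-ary unbiased strategy run on a function $g(|y-x^*|)$. Then it reaches $\alpha$ within*

$$c\cdot\min\{\,n\ln(1/\alpha),\ n^2/\ln^3n\,\}$$

*steps with probability at most $\delta$.*

**Proof.** Assume $\delta<1$, and let $t$ be the stated number of steps, rounded down.

Suppose first that $t\le\delta n/2$. In the simulation of Lemma 3, all individuals lie in $y_0+\operatorname{span}(v_2,\dots,v_{t+1})$. The projection of $x^*-y_0$ onto this random span has expected squared length $d^2t/n$. Halving the error requires a squared length of at least $3d^2/4$. This has probability at most $4t/(3n)\le\delta$.

Now let $t>\delta n/2$. For small $c$ we then have $L:=\ln(1/\alpha)\ge t/(cn)\ge2$. Lemma 3 applies with $N=n^2$ and $T=\max\{n,(k^2+1)t+2\}\le Ck^2t/\delta$. For small $c$, Theorem 13 applies too. It bounds the probability by $O(k^2c/\delta+k\sqrt{c/\delta})$, which is at most $\delta$ if $c$ is small enough. □

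## 5. Analyzing the runtime: Upper bound

For moderate precision no recombination is needed. By [9, Theorem 19], the (1+1) ES with Gaussian mutations and the 1/5-rule reaches $\alpha$ on SPHERE in $O(n\log(1/\alpha))$ steps with probability $1-o(1)$. This requires $1/2\ge\alpha=\exp(-n^{O(1)})$ and an initial mutation strength of $\Theta(d/n)$. The first $f$-value supplies $d$.

For very high precision, recombination does pay off.

**Proposition 15.** *On SPHERE, a Gaussian strategy that uses at most two parents per step almost surely reaches $\alpha=0$ within $n(n+5)/2$ steps.*

**Proof.** Generate $n$ mutants $y_1,\dots,y_n$ of $y_0$. Almost surely these $n+1$ points are affinely independent. Evaluate their $n(n+1)/2$ midpoints. Since

$$2\langle y_i-x^*,y_j-x^*\rangle=4f\big(\tfrac{y_i+y_j}2\big)-f(y_i)-f(y_j),$$

the Gram matrix of the vectors $y_i-x^*$ is now known. Its kernel contains exactly one vector $(w_i)$ with sum 1, and $x^*=\sum_iw_iy_i$.

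Order the weights decreasingly, so that all partial sums are positive. The normalized partial combinations can then be formed one after another in $n$ steps with two parents each. □

This strategy is also binary unbiased. Theorem 14, Corollary 5 and the two upper bounds give the following summary.

**Theorem 16.** *Consider the recombining strategies, the Gaussian ones, or the $k$-ary unbiased ones for a fixed $k\ge2$. Let $t^*(n,\alpha)$ be the least number of steps within which some strategy in the class reaches $\alpha$ on SPHERE with probability at least $1/2$. Then*

1. *$t^*(n,\alpha)=\Theta(n\log(1/\alpha))$ for $\exp(-n/\ln^3n)\le\alpha\le1/2$, and the (1+1) ES attains this order;*
2. *$\Omega(n^2/\ln^3n)\le t^*(n,\alpha)\le n(n+5)/2$ for all smaller $\alpha$;*
3. *$t^*(n,0)=\Theta(n^2)$, and for Gaussian strategies $t^*(n,0)=n^2/2\pm O(n)$.*

## 6. Conclusion

The (1+1) ES stores one point and uses one bit of each evaluation. On the sphere function, unlimited memory, exact values and arbitrary affine recombination together improve on it by at most a constant factor, until the required precision is nearly exponential in the dimension. Exact minimization becomes possible only after $\Theta(n^2)$ steps, whereas $n+1$ steps suffice with an orthonormal coordinate system.

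Two questions remain open. The first is whether the factor $\ln^3n$, which stems from the referee's announcements, can be removed. This would give $\Theta(\min\{n\log(1/\alpha),n^2\})$ for all $\alpha$. The second is the unbiased complexity when the arity grows with $n$, where our simulation loses a factor $k^2$.

## Appendix A. Proof of Lemma 8

Two facts are used in both appendices. First, if $\iota$ is an isometric embedding and $\mathcal D$ is positive definite, then

$$\ln\det(\iota^*\mathcal D\iota)\ge\operatorname{tr}(\iota^*(\ln\mathcal D)\iota).\tag{8}$$

This is Jensen's inequality, applied to each eigenvector of $\iota^*\mathcal D\iota$.

Second, call a quadratic form $\mathcal Q$ on $S_t$ *admissible* if $\mathcal Q(A)\ge\max\{\|A_{22}\|^2,\kappa\|A\|^2\}$. Then $\|A\|^2_{\Gamma^\kappa}\le2\mathcal Q(A)$. Diagonalizing both forms simultaneously shows that

$$\sum_i\big((B_i)_{22}\big)^2\preceq2R\preceq4\rho I\quad\text{for every }\mathcal Q\text{-orthonormal basis }(B_i).\tag{9}$$

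*The sheared spaces.* Let $H\in\mathbb R^{(N-b)\times b}$ satisfy $1+\|H\|\le1/\eta$. Let $\widehat H$ be the $N\times N$ matrix whose only nonzero block is $\widehat H_{21}=H$. For $s\in[0,1]$ put $J_s=I+s\widehat H$. Let $P_s$ be the orthogonal projection onto $J_s^\top S_tJ_s$. Put $G(s)=2\sum_iB_i^2$ for an orthonormal basis of this space, so that $G(0)=G$.

The map $A\mapsto J_s^\top AJ_s$ preserves the 22-block, and the form $\|J_s^\top AJ_s\|^2$ is admissible. Let $u\perp U$ be a unit vector. By (9) and Bessel's inequality,

$$\sum_i|B_iu|^2=\sum_i|(B_i)_{22}u|^2+\sum_{j\le b}\sum_i\langle B_i,e_ju^\top\rangle^2\le4\rho+b\le5\rho.$$

Write $\mathcal L_KA=K^\top A+AK$. For every $K$ whose columns are orthogonal to $U$, we obtain

$$0\preceq G(s)_{22}\preceq10\rho I,\qquad\|\mathcal L_KP_s\|^2\le20\rho\|K\|^2.\tag{10}$$

*Claim (1).* We have $\Gamma'\preceq2\operatorname{diag}(\Gamma'_{11},\Gamma'_{22})$, $\ \Gamma'_{11}\preceq2I$, and $\Gamma'\preceq2I+(\Gamma'-2I)_+$. As $G\succeq0$ and $\operatorname{tr}G=2t$,

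$$\langle G,\Delta\rangle\le\langle G,\Gamma'\rangle\le8t+20\rho\operatorname{tr}(\Gamma'-2I)_+.$$

Finally, $(\mu-2)_+\le\min\{\mu,\,2(\mu-1-\ln\mu)\}$ for $\mu>0$.

*Claim (2).* Write $\Gamma'=J_1\operatorname{diag}(\Gamma'_{11},D)J_1^\top$ with $H=\Gamma'_{21}(\Gamma'_{11})^{-1}$. Replacing $\Gamma'_{11}$ by $I$ in this product changes $\Gamma'$ by a factor $1\pm2\eta$ in the semidefinite order. It therefore changes each term of the claim by $O(\eta n^{16})=o(1)$.

So assume $\Gamma'_{11}=I$. Then $\|H\|^2\le2n^{14}$, and

$$\Delta=\widehat H+\widehat H^\top+\operatorname{diag}(0,\,HH^\top+D-I),\qquad\psi=\|H\|^2+\operatorname{tr}(D-I-\ln D).$$

Put $\phi(s)=\varphi_t(J_sJ_s^\top)$ and $\mathcal H=\mathcal L_{\widehat H}$. Since $J_s^\top AJ_s=e^{s\mathcal H}A$,

$$\phi'=2\operatorname{tr}(P\mathcal H),\qquad P'=(I-P)\mathcal HP+P\mathcal H^*(I-P).$$

In particular, $\phi'(0)=\langle G,\widehat H+\widehat H^\top\rangle$. We have $\mathcal H^2A=2\widehat H^\top A\widehat H$, so $\|\mathcal H^2\|\le2\|H\|^2$. With (10),

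$$\tfrac12\phi''=\operatorname{tr}(P\mathcal H^2)-\operatorname{tr}(P\mathcal HP\mathcal H)+\|(I-P)\mathcal HP\|^2\ge-(2\sqrt t+20\rho)\|H\|^2.$$

Therefore

$$\phi(1)\ge\varphi_t(\Gamma)+\langle G,\widehat H+\widehat H^\top\rangle-21\rho\|H\|^2.\tag{11}$$

Apply (8) to the map $A\mapsto\operatorname{diag}(I,D)\,A\operatorname{diag}(I,D)$ and the subspace $J_1^\top S_tJ_1$. This gives

$$\varphi_t(\Gamma')\ge\phi(1)+\langle G(1)_{22},\ln D\rangle.\tag{12}$$

Let $\Lambda$ be $\ln D$ with its eigenvalues clipped to $[-1,1]$. Comparing eigenvalues shows that $\|\Lambda\|^2$, $\operatorname{tr}|\ln D-\Lambda|$ and $\operatorname{tr}|D-I-\Lambda|$ are all at most $C\psi$.

Put $\mathcal L=\mathcal L_{\operatorname{diag}(0,\Lambda)}$, so that $\langle G(s)_{22},\Lambda\rangle=\operatorname{tr}(P_s\mathcal L)$. Its derivative is $2\langle(I-P)\mathcal LP,\mathcal HP\rangle$. By (10), this is at most $40\rho\|\Lambda\|\|H\|\le C\rho\psi$ in absolute value. Using (10) once more,

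$$\langle G(1)_{22},\ln D\rangle\ge\langle G_{22},\Lambda\rangle-C\rho\psi\ge\langle G_{22},HH^\top+D-I\rangle-C\rho\psi.$$

Together with (11) and (12), this proves the claim. □

## Appendix B. Proof of Lemma 9

We first bound a negative moment of a random determinant. Determinants of quadratic forms on $S_t$ refer to the basis $A_1,\dots,A_t$.

**Claim.** *Let $\mathcal Q_0$ be a positive semidefinite form on $S_t$ such that $\mathcal Q(A)=\mathcal Q_0(A)+\|A_{22}\|^2$ is admissible. Let $Z$ be a standard Gaussian matrix with $p\ge n/4$ rows and $N-b$ columns. Then*

$$\mathsf E\big[\det(\mathcal Q_0(A)+\|ZA_{22}\|^2/n)^{-1/2}\big]\le8^{t/2}(\det\mathcal Q)^{-1/2}.$$

**Proof.** Use $\mathcal Q$-orthonormal coordinates $\theta\in\mathbb R^t$. Write $\mathcal Q_0=|K\theta|^2$, $\ Y=A_{22}$ and $D(\theta)=\det(I+Y^2/n)$. Then $\iota\theta=(K\theta,Y)$ is an isometry. Expressing the determinant as a Gaussian integral, we must show that

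$$(2\pi)^{-t/2}\int e^{-|K\theta|^2/2}D(\theta)^{-p/2}\,d\theta\le8^{t/2}.$$

Let $h(y)=\sqrt n\arctan(y/\sqrt n)$ and $\Phi(\theta)=\iota^*(K\theta,h(Y))$. In an eigenbasis of $Y$, the derivative of $Y\mapsto h(Y)$ multiplies entry $(i,j)$ by the divided difference of $h$ at the eigenvalues $y_i,y_j$. For $x>y$,

$$\arctan x-\arctan y\ge\sin(\arctan x-\arctan y)=\frac{x-y}{\sqrt{(1+x^2)(1+y^2)}}.$$

So this divided difference is at least $((1+y_i^2/n)(1+y_j^2/n))^{-1/2}$. Hence $\Phi'$ is positive definite and $\Phi$ is injective. By (8) and (9), $\det\Phi'\ge D^{-4\rho}\ge D^{-n/16}$.

Moreover, $\arctan^2x\le\ln(1+x^2)$ gives $|\Phi|^2\le|K\theta|^2+n\ln D$. The integrand is therefore at most $e^{-|\Phi|^2/16}\det\Phi'$, and its integral is at most $(16\pi)^{t/2}$. □

*Reduction to an $L^2$ bound.* Let $X\in\mathbb R^{m\times N}$ be standard Gaussian, and define $q(X)$ by the same formula as $q(V)$. Let $\nu$ be the law of $q(X)$ restricted to good $X$. The map $q$ is additive over blocks of rows. So the image of $1_{\mathcal G}\tilde\gamma$ is $\nu*\nu$ convolved with a probability measure, and its density is at most $\|\nu\|_{L^2}^2$. By the remark before Lemma 4, it suffices to bound this squared norm.

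Write $X_1=P+\eta\,\Xi$, where $P$ and $\Xi$ are independent Gaussian matrices and $\Xi$ is standard. Given a good $X$, the conditional mean of $\|X_1-P\|^2$ is at most $\eta^4\|X_1\|^2+\eta^2n^2\le1/2$. So, with conditional probability at least $1/2$, all singular values of $P$ are at least $\sqrt n/10-1$ and $X$ lies in the convex set

$$K_P=\{X:\ \|X_1-P\|\le1,\ \|X_2\|\le1/\eta\}.$$

For such $P$, let $\nu_P$ be the conditional law of $q(X)$ restricted to $K_P$. Then $\nu$ is at most twice a mixture of the $\nu_P$. By Minkowski's inequality, it suffices to bound $\|\nu_P\|_{L^2}^2$ uniformly.

*Symmetrization.* We use the differencing trick for quadratic forms (cf. [8]). Given $P$, let $X,X'$ be independent copies, and put $M=(X+X')/2$. Then $M$ is independent of $X-X'$, and

$$q_i(X)-q_i(X')=\tfrac2{\sqrt n}\langle MA_i,X-X'\rangle.$$

Given $M$, this is a centered Gaussian vector with covariance form

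$$\mathcal C_M(A)=\tfrac8n\|MA\operatorname{diag}(\eta I,I)\|^2.$$

If $X,X'\in K_P$, then $M\in K_P$. Integrate a Gaussian kernel in $q(X)-q(X')$ and let its width tend to zero. This shows that

$$\|\nu_P\|_{L^2}^2\le\mathsf E\big[1_{K_P}(M)(\det\mathcal C_M)^{-1/2}\big],\tag{13}$$

including the existence of a density when the right-hand side is finite.

*The determinant.* Condition on $M_1$. On $K_P$, its singular values are at least $\sqrt n/20$. After a rotation of the rows,

$$M=\begin{pmatrix}M_0&Z_1/\sqrt2\\0&Z_2/\sqrt2\end{pmatrix},$$

where $M_0$ is $b\times b$ and $Z_1,Z_2$ are independent standard Gaussian matrices. Put $H=M_0^{-1}Z_1/\sqrt2$. On $K_P$ we have $\|H\|\le1/(10\eta)$, and from now on we keep only this restriction on $Z_1,Z_2$. Block multiplication gives

$$50\,\mathcal C_M(A)\ge\mathcal Q_0(A)+\|Z_2A_{22}\|^2/n,$$

where

$$\mathcal Q_0(A)=\eta^2\|A_{11}+HA_{21}\|^2+\|A_{12}+HA_{22}\|^2.$$

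Let $\mathcal Q=\mathcal Q_0+\|A_{22}\|^2$. The triangle inequality yields $\|A_{12}\|\le\sqrt{\mathcal Q}/(5\eta)$, and then $\|A_{11}\|\le\sqrt{\mathcal Q}/(10\eta^2)$. So $\mathcal Q$ is admissible. As $Z_2$ has $m-b\ge n/4$ rows, the Claim bounds the mean of $(\det\mathcal C_M)^{-1/2}$ over $Z_2$ by $C^t(\det\mathcal Q)^{-1/2}$.

To remove $H$, consider for $s\in[0,1]$ the forms

$$\mathcal Q^s(A)=\kappa\|A_{11}\|^2+\|A_{12}+sHA_{22}\|^2+\|A_{22}\|^2.$$

They are admissible by the same estimate, and $\mathcal Q^1\le2\mathcal Q$. In a $\mathcal Q^s$-orthonormal basis, (9) gives

$$\frac d{ds}\ln\det\mathcal Q^s=2\sum_i\big\langle(B_i)_{12}+sH(B_i)_{22},\,H(B_i)_{22}\big\rangle\ge-t-2\operatorname{tr}(HRH^\top).$$

Hence $(\det\mathcal Q)^{-1/2}\le C^t(\det\mathcal Q^0)^{-1/2}\exp\operatorname{tr}(HRH^\top)$. We have $\operatorname{tr}(HRH^\top)\le\frac{200}n\operatorname{tr}(Z_1RZ_1^\top)$ and $400R/n\preceq I/2$. So the mean of the exponential over $Z_1$ is at most

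$$\det(I-400R/n)^{-b/2}\le e^{400\,b\,t/n}\le C^t.$$

Finally, $2\mathcal Q^0(A)\ge\|A\|^2-(1-\kappa)\|A_{11}\|^2$. Relative to $\|A\|^2$, the form on the right has all its eigenvalues in $[\kappa,1]$, and at most $b^2$ of them differ from 1. Thus $\det\mathcal Q^0\ge2^{-t}\kappa^{b^2}e^{\varphi_t(\Gamma)}$. Inserting these bounds into (13) proves the lemma. □
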